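# Sharp bounds in the weight and the memory for a nonmonotone trust-region Newton method at corank-one minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** The trust-region method of Ahookhosh and Amini measures decrease from a convex combination of the current function value and the largest of the last $N+1$ values. We determine what this rule can gain, with exact Hessians, near a minimizer of a smooth function at which the Hessian has corank one. Let $q<\infty$ and $p$ be the orders of growth of the function along its valley and along the null line. Suppose that $p<q$ and that the weight of the maximum is at most $\eta<1$, and put $\Lambda=(N+1)/(1-\eta)$. Runs that start in an explicit open set and stay near the minimizer then have errors at least of order $(\Lambda^{1/3}k)^{-3/(q-p)}$, whatever the radii. Exact steps with the usual radius updates attain this exponent. On a bivariate polynomial, for $\eta\ge1/2$ and $N\ge1$, suitably chosen radii show that the dependence on $\Lambda$ is optimal. For exact steps on that polynomial we also find the critical weight. Above it, convergence is linear from an open set. Below it, no run that avoids the axis of symmetry converges linearly. Weakening nonmonotonicity near the optimum can therefore destroy linear convergence.

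**Keywords** Unconstrained optimization · Trust-region methods · Nonmonotone technique · Singular minimizer · Lower bounds

## 1 Introduction

We study the local behaviour of trust-region methods for the problem

$$\min f(x),\qquad x\in\mathbf R^n, \tag{1}$$

where $f$ is smooth. Write $f_k$, $g_k$ and $G_k$ for the value, gradient and Hessian at $x_k$. A trust-region Newton method obtains its trial step $d_k$ from the subproblem

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TG_kd,\qquad \|d\|\le\delta_k. \tag{2}$$

The classical method accepts $d_k$ if $f$ decreases by a fixed fraction of $\pi_k=m_k(0)-m_k(d_k)$.

In a curved valley a useful step may climb the wall, and this test rejects it. After the watchdog technique of Chamberlain et al. [3], Grippo et al. [11] proposed to measure decrease from

$$M_k=\max_{0\le j\le\min\{k,N\}}f_{k-j},$$

and Deng et al. [6] carried the idea over to trust regions. Ahookhosh and Amini [1] replaced $M_k$ by

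$$R_k=\eta_kM_k+(1-\eta_k)f_k, \tag{3}$$

with weights bounded away from one. Following Zhang and Hager [15], they advise weaker nonmonotonicity close to the optimum. Their Theorems 14 and 15 give fast local convergence for full Newton-type steps satisfying $\|d_k\|\le c\|g_k\|$. Newton steps can violate this condition near a singular minimizer, where a valley becomes arbitrarily narrow.

Earlier work does not determine the role of the weight in that situation. Upper bounds for nonmonotone methods include the complexity estimates in [2, 8] and the rates of Liu et al. [13] for the maximum rule. Newton's method at singular roots was analysed by Griewank [9] and by Griewank and Osborne [10]. Fischer et al. [7] proved that a line search ultimately accepts the unit step under a 2-regularity condition. That condition fails for $\nabla f=0$ at a corank-one minimizer, because the third derivative vanishes in the null direction. Rebjock and Boumal [14] treat trust regions at singular minimizers under the Polyak–Łojasiewicz condition, which also fails here. Closest in geometry is the work of Davis et al. [5], who obtain nearly linear convergence of a gradient method under quartic growth. We use their valley coordinates, and our test problem is their Rosenbrock example with a higher power.

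This paper gives lower bounds with explicit dependence on the weight and the memory. Consider a corank-one minimizer $x^*$ with orders $p<q<\infty$, as defined in Section 2. Let $\eta_k\le\eta<1$ and

$$\Lambda=\frac{N+1}{1-\eta}.$$

- The region $f(x)-f(x^*)<\epsilon\Lambda^{-4}\|x-x^*\|^p$ is a trap. A run that starts in it and stays near $x^*$ needs at least a constant times $\Lambda^{-1/3}\varepsilon^{-(q-p)/3}$ iterations to reach a small distance $\varepsilon$. This holds for exact or Steihaug–Toint steps and arbitrary radii (Theorem 6). Exact steps with the usual radius updates attain the exponent of $\varepsilon$ (Theorem 8).
- For exact steps on $t^q/q+(y-t^2)^2/2$, with $q\ge6$ even, the critical weight is $\big(\frac{q-2}{q-1}\big)^{4\lceil N/2\rceil}$. Larger weights give linear convergence from an open set. Smaller weights exclude it for every run that avoids the line $t=0$ (Theorem 12).
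- On this polynomial, for $\eta\ge1/2$, $N\ge1$ and freely chosen radii, the powers $\Lambda^{-4}$ and $\Lambda^{-1/3}$ are both optimal. For $\eta=1$ there is no such trap (Theorem 13).

Section 2 states the algorithm and the basic estimates. Section 3 proves the general bounds, Section 4 treats the polynomial, and Section 5 concludes.

## 2 Algorithmic framework

We consider the method of [1] with exact Hessians. For now the radii are left free.

**Algorithm 1**

- **Step 0.** Choose $x_0$, $\delta_0>0$, $N\ge0$, $0<\mu_1\le\mu_2<1$ and weights $\eta_k\in[0,1]$. Set $k=0$.
- **Step 1.** If $g_k=0$, stop.
- **Step 2.** Compute an exact or approximate solution $d_k\neq0$ of (2).
- **Step 3.** Let $\hat\rho_k=(R_k-f(x_k+d_k))/\pi_k$. If $\hat\rho_k\ge\mu_1$, accept the step and set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$.
- **Step 4.** Choose $\delta_{k+1}>0$, increase $k$ and return to Step 1.

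Let $x^*$ be a local minimizer whose Hessian has a one-dimensional kernel, with $n\ge2$. After a translation, a rotation and the subtraction of a constant, we have $x^*=0$, $f(0)=0$ and $x=(t,y)\in\mathbf R\times\mathbf R^{n-1}$, and the kernel is the $t$-axis. The equation $\nabla_yf(t,\phi(t))=0$ defines the *valley* $y=\phi(t)$, with $\phi(0)=\phi'(0)=0$. Put

$$r=y-\phi(t),\qquad h(t)=f(t,\phi(t)),\qquad f(x)=h(t)+Q(t,r).$$

We use the following assumptions.

- **(H1)** $f$ is $C^\infty$, $x^*$ is as above, and $h$ vanishes to a finite order $q$ at $0$.
- **(H2)** There is $\beta>0$ such that $\pi_k\ge\beta\|g_k\|\min\{\|d_k\|,\|g_k\|\}$ and $\pi_k\ge\beta\, d_k^TG_kd_k$.

Finiteness of $q$ is automatic at an isolated minimizer of an analytic function. Below, $U$ is a small ball about $0$ on which $f\le1$. The ball and the positive constants $c,C$ depend only on $f,\beta,\mu_1$ unless we say otherwise. The symbol $\asymp$ means equality up to such constants.

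We have $Q(t,0)=0$, $Q_r(t,0)=0$ and $Q_{rr}(0,0)\succ0$. Hence, on $U$,

$$h\asymp t^q,\quad |h'|\asymp|t|^{q-1},\quad 0\le h''\le Ct^{q-2},\quad Q\asymp\|r\|^2,\quad \|\nabla f\|\ge c\|r\|. \tag{4}$$

Also $Q_t,Q_{tt},Q_{ttt}=O(\|r\|^2)$ and $Q_r,Q_{tr},Q_{ttr}=O(\|r\|)$.

Let $p=2\ell$ be the order of $f(t,0)\asymp t^q+\|\phi(t)\|^2$. Then $4\le p\le q$ and $\phi(t)=O(|t|^\ell)$. If $p<q$, then $\phi(t)=\kappa t^\ell+O(|t|^{\ell+1})$ with $\kappa\ne0$. In particular, $p=4<q$ whenever $q\ge6$ and the valley has nonzero curvature at $x^*$.

**Remark 1** A feasible $d$ solves (2) exactly if and only if $(G_k+\lambda I)d=-g_k$ and $G_k+\lambda I\succeq0$ for some $\lambda\ge0$ with $\lambda(\delta_k-\|d\|)=0$; see [4, Chapter 7]. Exact steps and Steihaug–Toint steps achieve the Cauchy decrease, which gives the first part of (H2) on $U$. Both also satisfy $(g_k+G_kd_k)^Td_k\le0$, which gives $\pi_k\ge\frac12d_k^TG_kd_k$.

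**Remark 2** Our general results concern iterates that stay in $U$. This is automatic if $f$ is coercive, $x^*$ is its only global minimizer and $x_0$ is close to $x^*$, because $f_k\le f_0$.

**Lemma 3** *We have $f_{k+1}\le R_k\le M_k$, and $\{M_k\}$ is nonincreasing. If $\limsup\eta_k<1$ and $\{f_k\}$ is bounded below, then $M_k-f_k\to0$.*

*Proof* The first assertions follow from Step 3 and $f_k\le R_k\le M_k$. If $\eta_j\le\eta<1$ for $j\ge k$, then $M_k-f_{j+1}\ge(1-\eta)(M_k-f_j)$. Hence $M_k-M_{k+N}\ge(1-\eta)^N(M_k-f_k)$, and the left side tends to zero. □

Dropping the index $k$, write a step as $d=(s,\phi'(t)s+w)$. The value of $r$ at $x+d$ is

$$r_+=r+w-e,\qquad e=\phi(t+s)-\phi(t)-\phi'(t)s. \tag{5}$$

The chain rule gives

$$\begin{aligned}g^Td&=(h'+Q_t)s+Q_r^Tw,\\ d^TGd&=(h''+Q_{tt}-Q_r^T\phi'')s^2+2sQ_{tr}^Tw+w^TQ_{rr}w.\end{aligned} \tag{6}$$

**Lemma 4** *Suppose that* (H1) *and* (H2) *hold, $x\in U$ and $|s|\le1$. Then, for every $0\le E\le s^2$,*

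$$\|r\||s|\le C\sqrt\pi,\qquad \|r\|E\le C(\pi+\sqrt\pi E),\qquad \|w\|^2\le C(\pi+\sqrt\pi\,|t|^{\ell-2}s^2).$$

*Proof* By (H2) and (4), $s^2\le C\pi$ if $\|d\|\le\|g\|$, and $\|r\|^2\le C\pi$ otherwise. This proves the first two bounds. From (6),

$$\pi/\beta\ge d^TGd\ge c\|w\|^2-C\|r\|^2s^2-C\|r\||t|^{\ell-2}s^2,$$

and the third bound follows. □

## 3 Convergence analysis

We begin with the lower bound, so let $p<q$ and $\eta_k\le\eta<1$. Put $\nu=4q/p>4$ and

$$H_k=h(t_k),\qquad \tau_k=H_k^{1/\nu}\asymp|t_k|^{p/4},\qquad b_k=\max\{\tau_k-\tau_{k+1},0\}.$$

Thus $b_k$ measures progress along the valley. By (4) we can fix $c_0\in(0,\frac12]$ such that $\mu_1\beta\|\nabla f\|^2\ge c_0Q$ on $U$. Set $\omega=1-c_0/\Lambda$, so that

$$\omega^{N+1}\ge1-c_0(1-\eta)\ge\tfrac12.$$

We measure the room for climbing by a discounted maximum, a device familiar from delay inequalities [12]:

$$Z_k=\max_{0\le i\le\min\{k,N\}}\omega^i(f_{k-i}-H_k),\qquad z_k=Z_k^{1/4}.$$

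It satisfies $0\le f_k-H_k\le Z_k$ and $\omega^N(M_k-H_k)\le Z_k\le M_k-H_k$.

**Lemma 5** *Suppose that* (H1) *and* (H2) *hold, $p<q$, $\eta_k\le\eta<1$, $x_k,x_{k+1}\in U$ and $t_k\ne0$. Then*

$$b_k\le C\big(z_k+\tau_k^{(\nu-1)/3}\big), \tag{7}$$

$$Z_{k+1}\le Z_k-\frac c\Lambda\min\{z_k^4,\,z_k^2b_k\}+\nu\tau_k^{\nu-1}b_k. \tag{8}$$

*Proof* Note first that $H_k-H_{k+1}\le\nu\tau_k^{\nu-1}b_k$.

For (7) we may assume $b_k>0$. Then the step is accepted, and $\alpha=t_{k+1}/t_k$ lies in an arbitrarily small neighbourhood of $[-1,1]$ when $U$ is small. With $t=t_k$ and $E=|t|^{\ell-2}s^2$, Taylor expansion gives

$$e=\kappa t^{\ell-2}s^2P(\alpha)+O(|t|E),\qquad P(\alpha)=\frac{\alpha^\ell-\ell\alpha+\ell-1}{(1-\alpha)^2}=\sum_{i=1}^{\ell-1}\sum_{j=0}^{i-1}\alpha^j.$$

On $[-1,1]$ every inner sum is nonnegative and the first equals one. Hence $\|e\|\ge cE$. By (5) and Lemma 4,

$$cE\le\|r\|+\|r_+\|+C\sqrt\pi+C\pi^{1/4}E^{1/2},$$

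so that $E^2\le C(\|r\|^2+\|r_+\|^2+\pi)$.

Acceptance gives $Q(t_{k+1},r_+)+\mu_1\pi\le M_k-H_{k+1}$. Also $Q(t_k,r)\le M_k-H_k\le M_k-H_{k+1}$. Finally, $|(h^{1/\nu})'|\le C|t|^{p/4-1}$ gives $b_k^2\le CE$, and in particular $b_k\le C\|d_k\|$. Therefore

$$b_k^4\le C(M_k-H_{k+1})\le C(Z_k+\tau_k^{\nu-1}b_k),$$

which implies (7).

For (8), the definition of $Z_k$ gives

$$Z_{k+1}\le\max\{f_{k+1}-H_k,\ \omega Z_k\}+\nu\tau_k^{\nu-1}b_k.$$

If the step is rejected, then $b_k=0$ and (8) is immediate. There are two other cases.

*Case 1* The step is accepted and $\|d_k\|>\|g_k\|$. Then $\mu_1\pi_k\ge c_0(f_k-H_k)$, and

$$\begin{aligned}f_{k+1}-H_k&\le\eta(M_k-H_k)+(1-\eta-c_0)(f_k-H_k)\\&\le\max\{\eta,1-c_0\}(M_k-H_k)\\&\le\omega^{N+1}(M_k-H_k)\le\omega Z_k.\end{aligned}$$

*Case 2* The step is accepted and $\|d_k\|\le\|g_k\|$. Then $\pi_k\ge\beta\|g_k\|\|d_k\|\ge\beta\|d_k\|^2$. The model error is $O(\|d_k\|^3)$, so

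$$f_{k+1}\le f_k-\pi_k/2\le f_k-c\,b_k\sqrt{f_k-H_k}.$$

If $f_k-H_k\le Z_k/2$, then $f_{k+1}-H_k\le\omega Z_k$. Otherwise $f_{k+1}-H_k\le Z_k-cz_k^2b_k$.

Since $\omega Z_k=Z_k-c_0z_k^4/\Lambda$, both cases give (8). □

**Theorem 6** *Suppose that* (H1) *and* (H2) *hold and $p<q$. There are $\epsilon,c>0$, depending only on $f,\beta,\mu_1$, with the following property. If $\eta_k\le\eta<1$ and $x_k\in U$ for all $k\ge k_0$, and*

$$M_{k_0}-f(x^*)<\epsilon\Lambda^{-4}\|x_{k_0}-x^*\|^p, \tag{9}$$

*then, for arbitrary radii and all $k\ge k_0$,*

$$\|x_k-x^*\|\ge c\Big(\|x_{k_0}-x^*\|^{-(q-p)/3}+\Lambda^{1/3}(k-k_0)\Big)^{-3/(q-p)}. \tag{10}$$

*Proof* Take $\epsilon\le1$, so that $z_k\le1$ for $k\ge k_0$. Put $\sigma(\tau)=(\Lambda\tau^{\nu-1})^{1/3}$ and $\sigma_k=\sigma(\tau_k)$.

If $z_k\ge\sigma_k$, then (7) gives $b_k\le Cz_k$, and (8) becomes

$$Z_{k+1}\le Z_k-(cz_k^3-\nu\sigma_k^3)b_k/\Lambda.$$

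In every case $Z_{k+1}\le Z_k+\nu\sigma_k^3b_k/\Lambda$. By concavity of the fourth root there are constants $K,L\ge1$ such that, with $\zeta_k=\max\{z_k,K\sigma_k\}$,

$$b_k\le\tfrac12L\zeta_k,\qquad z_{k+1}\le\zeta_k+\frac{\nu b_k}\Lambda,\qquad z_{k+1}\le z_k-\frac{b_k}{L\Lambda}\ \text{ if }z_k\ge K\sigma_k. \tag{11}$$

Define $\psi(\tau)=\tau-KL\Lambda\sigma(\tau)$ and the potential

$$\Phi_k=\tau_k-L\Lambda\zeta_k=\min\{\tau_k-L\Lambda z_k,\ \psi(\tau_k)\}.$$

By (9), $\|r_{k_0}\|\le C\|x_{k_0}\|^2$. Hence $\|x_{k_0}\|\le2|t_{k_0}|$ and $M_{k_0}\le C\epsilon\Lambda^{-4}\tau_{k_0}^4$. All $\tau_k$ with $k\ge k_0$ are at most $\bar\tau=M_{k_0}^{1/\nu}$, and therefore $\Lambda^4\bar\tau^{\nu-4}\le C\epsilon$. It follows that

$$\Lambda\sigma(\tau)\le C\epsilon^{1/3}\tau,\qquad \Lambda\sigma'(\tau)\le C\epsilon^{1/3}\qquad(0\le\tau\le\bar\tau). \tag{12}$$

For small $\epsilon$ we thus have $0\le\psi'\le1$ and $2KL\Lambda\sigma(\tau)\le\tau/2$ on this interval. Since $z_{k_0}\le M_{k_0}^{1/4}$, we also have $\Phi_{k_0}\ge\tau_{k_0}/2>0$.

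Suppose that $\Phi_k>0$. Then $t_k\ne0$, so (11) applies.

*Case 1* $z_k\ge2K\sigma_k$. The last inequality in (11) gives $\tau_{k+1}-L\Lambda z_{k+1}\ge\Phi_k$. The first gives

$$\psi(\tau_{k+1})\ge\psi(\tau_k)-b_k=\Phi_k+L\Lambda(z_k-K\sigma_k)-b_k\ge\Phi_k.$$

Hence $\Phi_{k+1}\ge\Phi_k$.

*Case 2* $z_k<2K\sigma_k$. Now $\Phi_k\ge\tau_k/2$ and $b_k\le KL\sigma_k\le C\sigma(\Phi_k)$. The middle inequality in (11), together with $\psi(\tau_{k+1})\ge\psi(\tau_k)-b_k$, gives $\Phi_{k+1}\ge\Phi_k-(1+L\nu)b_k$.

With $\alpha=(\nu-4)/3$, both cases yield

$$\Phi_{k+1}\ge\Phi_k\big(1-C\Lambda^{1/3}\Phi_k^\alpha\big).$$

By (12), the bracket is at least $1/2$ when $\epsilon$ is small. So $\Phi_{k+1}>0$ and $\Phi_{k+1}^{-\alpha}\le\Phi_k^{-\alpha}+C\Lambda^{1/3}$. Summing, and using $\Phi_k\le\tau_k$ and $\tau_k^\alpha\asymp|t_k|^{(q-p)/3}$, we obtain (10). □

For $k_0=0$, condition (9) defines an open set of starting points. It contains every point of the valley that is close enough to $x^*$ and different from it.

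To match the exponent in (10) we must restrict the radii.

- **(H3)** There are $\gamma_1,\gamma_2\in(0,1)$ and $\gamma_3\ge1$ such that $\gamma_1\|d_k\|\le\delta_{k+1}\le\gamma_3\delta_k$ for all $k$. Moreover, $\delta_{k+1}\ge\delta_k$ if $\hat\rho_k\ge\mu_2$, and $\delta_{k+1}\le\gamma_2\delta_k$ if $\hat\rho_k<\mu_1$.

This covers the update in [1, Algorithm 1] with bounded expansion, and the update used in the experiments of [1].

We now allow $p=q$. For a small $W>0$ define

$$T=W^{1/q},\qquad S=S(W)=T^{1+(q-p)/3},\qquad D=D(W)=T^{q-1}S.$$

Then $S\le T$, $D\le W$ and $\sqrt D=T^{\ell-2}S^2\le S$.

**Lemma 7** *Suppose that* (H1) *holds, and let $d$ be an exact step at $x\in U$ with radius $\delta$ and model $m$.*

(a) *If $f(x)=W$, then $\pi\ge cD\min\{1,\delta/S\}$.*

(b) *If $f(x)\le W$ and $\|d\|=\xi S$ with $\xi\le1$, then $|f(x+d)-m(d)|\le C\xi(\pi+\xi^2D)$.*

*Proof* (a) Fix a small $c_1>0$. If $\|r\|\ge c_1\sqrt D$, the Cauchy decrease gives $\pi\ge c\min\{\sqrt D\,\delta,D\}$. This suffices because $\sqrt D\ge D/S$.

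Otherwise $Q\le W/2$, so $|t|\asymp T$. Restrict (6) to $w=0$. The slope in $s$ has modulus at least $cT^{q-1}=cD/S$. The curvature is at most

$$C(T^{q-2}+\sqrt D\,T^{\ell-2}+D)\le CD/S^2.$$

A step with $|s|=c\min\{\delta,S\}$ therefore gives the claimed decrease.

(b) Here $|t|\le CT$ and $|s|\le\xi T$. Put $E=T^{\ell-2}s^2\le\xi^2\sqrt D$ and $A=\sqrt\pi+E$. Let $\tilde r(\vartheta)$ be the value of $r$ at $x+\vartheta d$, for $0\le\vartheta\le1$. By (5) and Lemma 4,

$$\|\tilde r\|\le\|r\|+CA,\quad \|\tilde r\||s|\le CA,\quad \|\tilde r'\|\le C\min\{A,\xi\},\quad \|\tilde r''\|\le CE,\quad \|\tilde r'''\|\le C\xi E.$$

The third derivative of $h(t+\vartheta s)$ is at most $CT^{q-3}|s|^3\le C\xi^3D$ in modulus. That of $Q(t+\vartheta s,\tilde r)$ is at most a constant times

$$\Big(\|\tilde r\|^2|s|^3+\|\tilde r\|s^2\|\tilde r'\|+|s|\|\tilde r'\|^2+\|\tilde r'\|^3\Big)+\big(\|\tilde r\||s|+\|\tilde r'\|\big)\|\tilde r''\|+\|\tilde r\|\|\tilde r'''\|.$$

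These three groups are bounded by $C\xi A^2$, $CAE$ and $C\xi(\|r\|+A)E$. By Lemma 4 and $E\le\xi^2\sqrt D$, each is at most $C\xi(\pi+\xi^2D)$. Taylor's theorem completes the proof. □

**Theorem 8** *Suppose that* (H1) *and* (H3) *hold, the steps are exact and $\eta_k\le\eta<1$. Suppose that the run is infinite and eventually stays in $U$. If $p<q$, then $\|x_k-x^*\|=O(k^{-3/(q-p)})$. If $p=q$, the convergence is R-linear.*

*Proof* In this proof the constants may depend on the run. Choose $k_0\ge N$ with $x_k\in U$ for $k\ge k_0-N$. There is $\xi_0>0$ such that, for $k\ge k_0$, $0<W\le M_{k_0}$ and $\|d_k\|\le\xi_0S(W)$,

$$f_k>W\ \Rightarrow\ \hat\rho_k\ge\mu_2,\qquad\qquad f_k\le W\ \Rightarrow\ f_{k+1}\le W.$$

Indeed, if $f_k\ge W/2$, Lemma 7 at the level $f_k$ bounds the model error by $C\xi_0\pi_k$. For small $\xi_0$, the value of $f$ then decreases by at least $\mu_2\pi_k$. If $f_k<W/2$, Lemma 7(b) gives $f(x_k+d_k)\le W/2+C\xi_0^3D(W)\le W$.

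Fix $W$. By (H3) and induction, every $k\ge k_0$ satisfies

$$f_k\le W\qquad\text{or}\qquad\delta_k\ge\min\{\delta_{k_0},\gamma_1\xi_0S(W)\}.$$

Taking $W=f_k/2$ shows that $\delta_k\ge cS(f_k)$, and so $\pi_k\ge cD(f_k)$. An accepted step therefore satisfies

$$f_{k+1}\le M_k-(1-\eta)(M_k-f_k)-cD(f_k)\le M_k-c'D(M_k).$$

Take $c'$ so small that $W-c'D(W)$ is increasing on $[0,1]$. Then all later function values obey the same bound, and $M_{k+N+1}\le M_k-c'D(M_k)$. Recall that $D(W)=W^{1+(q-p)/(3q)}$. After $j$ accepted steps, $M_k$ is thus $O(j^{-3q/(q-p)})$ if $p<q$, and exponentially small in $j$ if $p=q$.

Choose $\vartheta\in(0,1)$ with $\gamma_3^\vartheta\gamma_2^{1-\vartheta}<1$. If at least $\vartheta(k-k_0)$ of the iterations $k_0,\dots,k-1$ are accepted, the preceding estimate bounds $f_k$. Otherwise $\delta_k$ is exponentially small in $k$, and so is $f_k$, because $S(f_k)\le C\delta_k$. The theorem follows from $\|x\|^q\le Cf(x)$ on $U$. □

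**Corollary 9** *Suppose that* (H1) *and* (H3) *hold, $p<q$, the steps are exact and $\sup\eta_k<1$. Let $f$ be coercive with unique global minimizer $x^*$. Then there is an open set of starting points, with $x^*$ in its closure, from which $\|x_k-x^*\|=\Theta(k^{-3/(q-p)})$.*

*Proof* Combine Remark 2 with Theorems 6 and 8. □

## 4 An explicit test problem

Throughout this section the steps are exact and

$$f(t,y)=\frac{t^q}q+\frac12(y-t^2)^2,\qquad q\ge6\text{ even}. \tag{13}$$

Here $p=4$. Put $u=t^2-y$, $J=\lceil N/2\rceil$ and

$$\eta^*=\Big(\frac{q-2}{q-1}\Big)^{4J}.$$

By symmetry it suffices to describe steps from points with $t>0$. We now write $d=(-s,d_y)$. Let $\lambda$ be the multiplier of Remark 1, and put $\theta=\lambda/(1+\lambda)$ and $v=u-2ts-d_y$. The optimality conditions become

$$\begin{gathered}v=\theta(u-2ts),\qquad As=t^{q-1}+2t\theta u,\\ A:=h''+2u+\lambda+4t^2\theta\ge0,\end{gathered} \tag{14}$$

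where $h''=(q-1)t^{q-2}$ and $A$ is a Schur complement of $G+\lambda I$. Moreover,

$$t_+=t-s,\qquad u_+=v+s^2,\qquad m(d)=h-h's+\tfrac12(h''+2u)s^2+\tfrac12v^2. \tag{15}$$

If $u\ge0$, every $\lambda\ge0$ gives the exact step for the radius $\delta=\|d\|$, and $\pi\le h's+u^2/2$. The Newton step corresponds to $\lambda=0$.

**Lemma 10** *There is $t_*>0$ such that the following statements hold for $0<t\le t_*$.*

(a) *If $u\ge-3t^q$, then $0<s<t$, $v\ge-3t^q$ and $u_+\ge-3t_+^q$.*

(b) *If $u<0$ and $u_+<0$, then $s\le2t^{(q-2)/2}$.*

*Proof* (a) We have $h''+2u\ge(q-1-6t^2)t^{q-2}>0$, and (14) gives $0<s<t$. If $v\ge0$, we are done.

If $v<0$, the identity $(h''+2u+\lambda)s=t^{q-1}+2tv$ gives $\lambda s\le t^{q-1}$. Hence

$$(1+\lambda)v=\lambda u-2t\lambda s\ge-(3\lambda+2)t^q.$$

So $v\ge-3t^q$ and

$$u_++3t_+^q\ge\frac{t^q}{1+\lambda}+s^2-3qt^{q-1}s.$$

The right side is nonnegative if $s\ge3qt^{q-1}$. Otherwise $(1+\lambda)s\le(3q+1)t^{q-1}$, and it is nonnegative once $3q(3q+1)t^{q-2}\le1$.

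(b) We may assume $s>0$. Then $As\ge0$ gives $\theta|u|\le t^{q-2}/2$, and $u_+<0$ gives $s^2<\theta|u|+2t\theta s$.

If $\lambda\ge4|u|$, then $A\ge\lambda/2$, so $\theta s\le2t^{q-1}$. Otherwise $\theta^2\le4\theta|u|\le2t^{q-2}$, so $2t\theta s\le s^2/2+4t^q$. In both cases $s^2\le t^{q-2}+8t^q$. □

The next lemma describes runs that alternate between the wall and the floor of the valley.

**Lemma 11** *Let $N\ge1$, $0<\xi\le1/(q-1)$ and $\eta_k\ge\eta>(1-\xi)^{4J}$ for all $k$. Let $t_0>0$ be sufficiently small and $u_0\ge\sqrt{2/\eta}\,\xi^2t_0^2$. Take $\lambda_k=0$ for even $k$ and $\lambda_k=(1/\xi-q+1)t_k^{q-2}$ for odd $k$. Then $\hat\rho_k\ge\mu_2$ for all $k$, and $x_k\to0$ R-linearly.*

*Proof* The symbols $O$ and $o$ refer to $t_0\to0$ and are uniform in $k$. We show by induction that $u_k\ge\frac12\xi^2t_k^2$ for even $k$.

For even $k$, (14) and (15) give $s_k=O(t_k^{q-3})$ and $u_{k+1}=s_k^2=O(t_k^q)$. Thus $f_{k+1}=o(f_k)$. Also $m_k(d_k)\ge0$, so $\pi_k\le f_k$ and $\hat\rho_k\ge1-o(1)$.

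For odd $k$, the same formulas give

$$s_k=(\xi+o(1))t_k,\qquad u_{k+1}=(\xi^2+o(1))t_k^2,\qquad f_{k+1}=(\tfrac12\xi^4+o(1))t_k^4,\qquad\pi_k=O(t_k^q).$$

Note that $2J-1\le N$. If $k\ge2J+1$, then

$$M_k\ge f_{k+1-2J}=\big((1-\xi)^{-4J}+o(1)\big)f_{k+1}.$$

If $k\le2J-1$, then $\eta M_k\ge\eta f_0\ge(2-o(1))f_{k+1}$. In either case $R_k-f_{k+1}$ is at least a fixed multiple of $t_k^4$, so $\hat\rho_k\ge\mu_2$.

Finally, $t_{k+2}/t_k=1-\xi+o(1)$, and $\|x_k\|=O(t_k)$ for $k\ge1$. □

**Theorem 12** *Apply Algorithm 1 with exact steps to* (13).

(a) *Suppose that $N\ge1$, $\eta=\inf\eta_k>\eta^*$, $\delta_0\ge1$ and* (H3) *holds. If $|t_0|>0$ is sufficiently small and $t_0^2/\sqrt\eta\le u_0\le1/2$, then every step is an accepted Newton step, and $x_k\to0$ R-linearly.*

(b) *Suppose that $\limsup\eta_k<\eta^*$ and that no iterate has $t_k=0$. Then, for arbitrary radii, there is $c>0$ depending on the run such that $\|x_k\|\ge ck^{-3/(q-4)}$ for all $k\ge1$.*

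*The condition $t_k\neq0$ holds automatically if $0<|t_0|\le t_*$ and $u_0\ge0$, and in particular for the starting points in* (a).

*Proof* The last sentence follows from Lemma 10(a). For (a), apply Lemma 11 with $\xi=1/(q-1)$. All multipliers vanish, all steps are shorter than one, and the radius never decreases.

For (b), we may assume $\liminf f_k=0$. Then $M_k\to0$ by Lemma 3, and $x_k\to0$. From now on we consider only large $k$, and constants may depend on the run.

If $u_k<0$ for all large $k$, Lemma 10(b) gives $|t_{k+1}|\ge|t_k|-2|t_k|^{(q-1)/3}$, and the conclusion follows. Otherwise, by Lemma 10(a) and symmetry, we may assume that $t_k>0$ and $u_k\ge-3t_k^q$.

Choose $\eta<\eta'<\eta^*$ with $\eta_k\le\eta$ for large $k$. If (9) holds at some large index, Theorem 6 applies. We therefore suppose that

$$M_k\ge ct_k^4\qquad\text{for all large }k \tag{16}$$

and derive a contradiction. Call $x_k$ a *wall point* if $u_k\ge t_k^3$, and a *floor point* otherwise.

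At a wall point, $2u+\lambda\ge2u(1+\lambda)$, so (14) gives

$$\frac st\le\frac{t+2u}{1+\lambda}. \tag{17}$$

Hence $s^2\le u/(1+\lambda)$ and $-u\le u_+\le\theta u+s^2\le u$. Thus $f_{k+1}\le f_k$. At a floor point, $f_k\le t_k^6=o(M_k)$ by (16), and so $f_{k+1}\le\eta'M_k$. Consequently

$$f_j\le\max\{f_k,\eta'M_k\}\qquad(j\ge k). \tag{18}$$

Let $\chi_k=1/(1+\lambda_k)$ for a step accepted at a wall point, $\chi_k=1$ for a step accepted at a floor point, and $\chi_k=0$ for a rejected step. At a wall point $u_k^2\ge f_k$, and therefore

$$\pi_k\ge\frac{\|g_k\|^2}{2(\|G_k\|+\lambda_k)}\ge\frac{cf_k}{1+\lambda_k}.$$

It follows that $f_{k+1}\le(1-c\chi_k)M_k$ in all cases. By (18), $M_{k+N+1}\le(1-c\chi_k)M_k$ for a smaller $c$. Taking logarithms and summing gives

$$\sum_{k<K}\chi_k\le C\log(1/M_K)+O(1). \tag{19}$$

Call an iteration a *crossing* if it moves from a floor point to a wall point. Every other step accepted at a floor point has $s^2=u_+-v\le t^3+3t^q$, so $s/t=o(1)$. At a crossing, (14) gives

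$$\frac st\le\frac1{q-1-6t^2}+2t^3.$$

Let $n_K$ be the number of crossings before iteration $K$. These estimates, with (17) and (19), yield

$$\log(1/t_K)\le n_K\log\frac{q-1}{q-2}+o\big(\log(1/M_K)\big). \tag{20}$$

If $N=0$, there are no late floor points, and $n_K=O(1)$. Let $N\ge1$. A crossing at $k$ gives $M_{k+N}\le\eta'M_k$ by (18). Two crossings cannot be consecutive, so the $J$th crossing after $k$ has index at least $k+2J\ge k+N$. For every $N\geq0$ we conclude that

$$n_K\le J\,\frac{\log(1/M_K)}{\log(1/\eta')}+O(1).$$

Substitution in (20) gives

$$4\log(1/t_K)\le\Big(\frac{\log(1/\eta^*)}{\log(1/\eta')}+o(1)\Big)\log(1/M_K).$$

The fraction is less than one. Hence $M_K/t_K^4\to0$, which contradicts (16). □

Theorem 12(b) applies to every weight sequence tending to zero, already for $q=6$ and for any memory.

It also applies to the parameters tested in [1]. There $N=10$ and $\eta_k\to2\eta_0/3$, with $\eta_0=0.85$ for NMTR-N1 and $\eta_0=0.2$ for NMTR-N2. The smallest weight of NMTR-N1 is $0.425$. Table 1 lists the consequences when these parameters are used with exact Newton models.

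**Table 1** Convergence on (13) from the starting points of Theorem 12(a), with $N=10$, $\delta_0\ge1$ and (H3)

| $q$ | $\eta^*$ | $\eta_0=0.2$ | $\eta_0=0.85$ | $\eta_k\equiv1$ |
|---|---|---|---|---|
| 6 | 0.012 | linear | linear | linear |
| 12 | 0.149 | $\Theta(k^{-3/8})$ | linear | linear |
| 38 | 0.578 | $\Theta(k^{-3/34})$ | $\Theta(k^{-3/34})$ | linear |

We finish by showing that the powers of $\Lambda$ in Theorem 6 are optimal. The radii in this result are prescribed, as Theorem 6 allows. We do not claim that they satisfy (H3).

**Theorem 13** *Consider exact steps on* (13), *with $N\ge1$ and $\eta_k\equiv\eta\in[\frac12,1)$. There are $\Lambda_0$ and $C$, depending only on $q$ and $\mu_1$, such that the following statements hold for $\Lambda\ge\Lambda_0$.*

(a) *There are starting points arbitrarily close to $0$ with $f_0<33\Lambda^{-4}\|x_0\|^4$, and radii, for which the convergence is R-linear.*

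(b) *There are starting points arbitrarily close to $0$ with $f_0/\|x_0\|^4$ arbitrarily small, and radii, for which $\|x_k\|\le C(\Lambda^{1/3}k)^{-3/(q-4)}$ for all $k\ge2$.*

*For $\eta_k\equiv1$ and $N\ge1$, statement* (a) *holds with any positive number in place of $33\Lambda^{-4}$.*

*Proof* (a) Take $\Lambda_0\ge2q$ and $\xi=2/\Lambda$. Since $4J\ge N+1$,

$$(1-\xi)^{4J}<e^{-2(1-\eta)}\le\eta.$$

Lemma 11 applies with $u_0=2\xi^2t_0^2$, and then $f_0=(32+o(1))\Lambda^{-4}t_0^4$. If $\eta=1$, the lemma allows arbitrarily small $\xi$.

(b) Define $a$ and $S_k$ by

$$a^3=\frac{(1-\mu_1)J}{2(1-\eta)}\ge\frac{(1-\mu_1)\Lambda}6,\qquad S_k=t_k^{(q-1)/3}.$$

Thus $a$ is large when $\Lambda_0$ is large. Start with $u_0=2a^2S_0^2$, so that $f_0/\|x_0\|^4\to0$ as $t_0\to0$. Take the Newton step for even $k$ and a step with $s_k=aS_k$ for odd $k$.

We check by induction that these steps exist and are accepted, and that $u_k\ge\frac12a^2S_k^2$ for even $k$. As before, $o(1)$ refers to $t_0\to0$. We have $S_{k+1}/S_k=1+o(1)$.

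For even $k$, (14) and (15) give $s_k\le S_k/a^2$ and $u_{k+1}\le S_k^2/a^4$. Also $\pi_k=\frac12(u_k^2+S_k^3s_k)$ and $f_k-f_{k+1}\ge\frac12(u_k^2-u_{k+1}^2)$. Hence

$$\hat\rho_k\ge\frac{1-4a^{-12}}{1+4a^{-6}}\ge\mu_1.$$

For odd $k$, we have $0\le u_k\le2S_k^2/a^4$ and $h''=o(S_k^2)$. So the Newton step has $s>aS_k$. Since $s\to0$ as $\lambda\to\infty$, some multiplier gives $s_k=aS_k$. For this multiplier, (14) yields $\theta s_k\le2t_k^{q-1}$ and $v=O(t_k^q)=o(S_k^2)$. With $H_k=h(t_k)$, it follows that $u_{k+1}=(a^2+o(1))S_k^2$ and

$$H_k-H_{k+1}=(a+o(1))S_k^4,\quad f_{k+1}-H_{k+1}=(\tfrac12a^4+o(1))S_k^4,\quad \pi_k\le(a+2a^{-8})S_k^4.$$

If $k\le2J-1$, then $M_k-H_{k+1}\ge2a^4S_0^4$. Therefore $R_k-f_{k+1}\ge(\frac12a^4-o(1))S_k^4\ge\pi_k$.

If $k\ge2J+1$, there are $J$ odd steps between $x_{k+1-2J}$ and $x_{k+1}$. Hence $M_k-H_{k+1}\ge(\frac12a^4+Ja-o(1))S_k^4$. Together with $f_k\ge H_k$, this gives

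$$\frac{R_k-f_{k+1}}{aS_k^4}\ge1+\eta(J-1)-\tfrac12(1-\eta)a^3-o(1)\ge\mu_1+\frac{1-\mu_1}2-o(1).$$

The step is accepted when $a$ is large and $t_0$ is small.

Every odd step increases $t^{-(q-4)/3}$ by at least $a(q-4)/3$, and no step decreases it. Since $\|x_k\|\le2t_k$, the bound follows. □

## 5 Conclusions

At a corank-one minimizer with $p<q<\infty$, the weighted reference value cannot guarantee linear convergence of the trust-region Newton method if its weights stay bounded away from one. From an open set of nearby starting points, weight and memory improve the order of the iteration count by at most the factor $((N+1)/(1-\eta))^{1/3}$, whatever the radii. The polynomial (13) shows that this factor can be attained. On the same polynomial, weights below $\eta^*$ make every run that avoids the axis slow, including runs that the maximum rule completes at a linear rate.

The analysis uses exact Hessians. We have not treated quasi-Newton models, minimizers of higher corank, or the borderline weight $\eta^*$ itself.
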